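# Limits of Graph Denoising with Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Framelet regularizers replace quadratic graph smoothing by an $\ell_1$ penalty on filtered signals. We measure how much this can gain. The signal is scalar, bounded by one, and observed in unit Gaussian noise on a connected graph with $N$ nodes and bounded degree. Its total variation is at most $\delta N$, where $\delta$ is small and at least of order $1/N$. In the worst case, the best linear spectral filter has mean squared error of order $\delta^{1/3}$. The Haar framelet regularizer of Zhou et al., with a fixed number of levels and the best weight, has error of order $\delta^{2/5}$.

We prove that no convex, positively homogeneous, node-symmetric function of any number of Laplacian filters improves the exponent $2/5$, provided that the noise level or the overall weight is uncertain by a fixed percentage. Without homogeneity and without this proviso, the error is still at least of order $\delta^{1/2}$, even if the regularizer is designed with knowledge of the signal and the noise. Total variation denoising is known to attain $\delta^{2/3}$ on every connected graph. All the lower bounds come from one explicit family of 4-regular graphs.

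## 1 Introduction

Measurements on a network are noisy, and much of their information lies in jumps between communities. A useful denoiser has to average within a community while preserving its boundary. Linear graph filters, on which many graph convolutions are built, have difficulty doing both.

Zhou, Li, Zheng, Wang and Gao [1] address this with their DoT model. Following Dong [2], it penalizes the $\ell_1$ norm of graph framelet coefficients, and it adds a self-expressive term for the graph structure. Their support for the model consists of experiments and an analysis of the solver. They do not bound its estimation error.

This leaves a first question: ***How much does the framelet penalty gain over linear smoothing on a general graph?*** The Haar filters and level weights of [1] are one choice among many. One could add levels, adapt the filters to the spectrum, change the norm, or learn all of these from data. So we also ask: ***How much more can any such redesign gain?***

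We answer both questions in the worst case over connected graphs of bounded degree and bounded scalar signals of total variation at most $\delta N$, for $1/N\lesssim\delta\ll1$. A *spectral regularizer* is a convex function of Laplacian filter responses that treats nodes of equal degree symmetrically (Section 3.4).

| Method | Worst-case error | Source |
|---|---|---|
| Best linear spectral filter | $\Theta(\delta^{1/3})$ | Theorem 1 |
| Haar framelet penalty, fixed number of levels, best weight | $\Theta(\delta^{2/5})$ | Theorems 2, 6 |
| Best homogeneous spectral regularizer, noise level known up to a fixed factor | $\Theta(\delta^{2/5})$ | Corollary 1 |
| Any spectral regularizer, even chosen by an oracle, with or without the DoT structure term | $\Omega(\delta^{1/2})$ | Theorems 4, 5 |
| Total variation denoising | $O_{\mathbb P}(\delta^{2/3})$ | [3] |

Thus the penalty of [1] improves polynomially on linear smoothing. Under the conditions of the third row, it already has the best exponent in its class. No spectral regularizer matches total variation denoising on all graphs.

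The obstruction is an exact coincidence of eigenvalues. We build a tree with about $n^2$ nodes that has the same small eigenvalue as a path with $n$ nodes. Many copies of the path collect noise at this frequency, while the indicator of the tree is a signal with very small variation. A spectral regularizer that suppresses this noise must also shrink this signal.

Section 2 reviews earlier work. Section 3 sets up the model and gives the upper bounds. Section 4 constructs the graph, and Section 5 proves the lower bounds and examines three variants. Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related Work

### 2.1 Spectral Denoising on Graphs

Wavelets defined by functions of the graph Laplacian were developed in [4]. Dong [2] constructed tight framelets and the $\ell_1$ model used in [1]. Thresholding in spectral frames has an oracle inequality [5] and unbiased risk estimates [6], but these do not give a rate over total variation classes. Graph trend filtering [7] includes the penalty $\|Lv\|_1$. Our upper bound for framelets reduces to this penalty and uses a multiscale form of the spectral splitting in [7].

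On Euclidean grids, framelet penalties with directional filters approximate variational models such as total variation [8]. Theorem 7 shows that penalties built from Laplacian filters cannot approximate total variation on general graphs.

### 2.2 Error Rates and Lower Bounds

Linear estimators are suboptimal for bounded variation in one dimension, where wavelet shrinkage repairs the loss [9]. They are also suboptimal on grids [10]. Padilla et al. [3] proved the rate $\delta^{2/3}$ for total variation denoising on every connected graph, and showed that it is minimax on trees of bounded degree. Wavelets built from spanning trees are nearly optimal for signals with few jumps [11], [3].

The closest lower bounds on graphs are those of [10], which concern linear estimators. We know of no earlier bound that separates nonlinear spectral regularizers with arbitrary filters from the minimax rate. Barriers for whole classes of convex penalties are known in regression with random designs [12], [13], by different methods.

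We borrow two tools. One is the fractional automorphism, a doubly stochastic matrix that commutes with the adjacency matrix [14]. Such matrices have been used to reduce linear programs [15]. The other is a square-root bound on local spectral measures, of the kind studied in [16].

## 3 Spectral Regularizers and $\ell_2$ Smoothers

### 3.1 Signal Model

Let $\mathcal G$ be a connected, simple, unweighted graph with $N\ge2$ nodes and edge set $\mathcal E$. Let $d_i$ be the degrees, $D$ the degree matrix and $L=D-A$ the Laplacian. We observe
$$x=u+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),$$
with $\sigma=1$ unless stated otherwise. The signal belongs to
$$\mathcal B(\delta)=\{u\in\mathbb R^N:\ \|u\|_\infty\le1,\ \mathrm{TV}(u)\le\delta N\},\qquad \mathrm{TV}(u)=\sum_{ij\in\mathcal E}|u_i-u_j|.$$

Write $\langle v,v'\rangle_N=\langle v,v'\rangle/N$ and $\|v\|_N^2=\langle v,v\rangle_N$, and let $\bar v$ be the mean of $v$. As in [1], put $\|v\|_{p,G}^p=\sum_i d_i|v_i|^p$. A convex regularizer $R$ defines the estimator
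$$\hat u_R(x)=\arg\min_v\ \tfrac12\|v-x\|_{2,G}^2+R(v).\tag{1}$$

Constants are positive and absolute unless stated otherwise, and $c,C$ may change from line to line. We fix a sufficiently small $c_0$ and a sufficiently large $C_0$. The pair $(N,\delta)$ is *in range* if $N$ is a multiple of 4 and $C_0/N\le\delta\le c_0$.

### 3.2 Linear Spectral Filters

**Theorem 1.**

1. On every connected graph, for every $\delta>0$ and $u\in\mathcal B(\delta)$,
$$\mathbb E\|(I+\delta^{-2/3}L)^{-1}x-u\|_N^2\le3\delta^{1/3}+1/N.$$
2. If $(N,\delta)$ is in range, there are a connected 4-regular graph on $N$ nodes and a signal $u\in\mathcal B(\delta)$ such that $\mathbb E\|g(L)x-u\|_N^2\ge c\delta^{1/3}$ for every non-random function $g$.

The proof is in Appendix A.

### 3.3 The Framelet Regularizer

Choose $H$ with $\lambda_{\max}(L)\le2^H\pi$ and put $\rho=2^{-H-1}$. The Haar high-pass operators of [1], [2] have the form $W_l=\omega_l(\rho L)$. Here $\omega_1(t)=\sin t$, and each $\omega_l$ is a fixed product of one dilated sine and dilated cosines. With $l_0$ levels and the weights suggested in [1], the penalty is
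$$R_{\rm Haar}(v)=\nu_0\sum_{l=1}^{l_0}4^{-l-1}\|W_lv\|_{1,G}.\tag{2}$$
We use the exact filters in (2). With this penalty, (1) is the node denoising model of [1] for one feature channel.

**Theorem 2.** Let $\mathcal G$ be connected with degrees at most $\Delta$, and let $\delta>0$. There is a weight $\nu_0$ such that, for all $u\in\mathcal B(\delta)$ and $0\le\sigma\le1$,
$$\mathbb E\|\hat u_{R_{\rm Haar}}(x)-u\|_N^2\le C(\delta^{2/5}+1/N),$$
where $C$ depends only on $\Delta$ and $l_0$.

This is also proved in Appendix A. It supplies the benchmark for the lower bounds.

### 3.4 General Spectral Regularizers

A *spectral regularizer* is a function
$$R(v)=F\big([\,g_1(L)v,\dots,g_J(L)v\,]\big).$$
The filters $g_j$ are arbitrary real functions on the spectrum. The function $F:\mathbb R^{N\times J}\to\mathbb R$ is convex and is unchanged when rows belonging to nodes of equal degree are permuted. The number $J$, the filters and $F$ may all depend on the graph. We call $R$ *homogeneous* if $R(tv)=tR(v)$ for $t\ge0$.

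**Remark 1.** The homogeneous class contains every penalty $\sum_j\nu_j\|g_j(L)v\|_{p_j,G}$ with $\nu_j\ge0$ and $p_j\ge1$, as well as group norms across bands. The full class also contains quadratic, Huber and elastic net penalties. Our hard graphs are regular, so the lower bounds also cover filters of the normalized Laplacians and of the adjacency matrix, including Chebyshev approximations.

The lower bounds for these regularizers use only convexity, homogeneity where assumed, and the following property.

**Lemma 1.** Let $\mathcal G$ be regular. Let $\phi,\psi$ be eigenvectors of $L$ for the same eigenvalue $\lambda>0$, with entries in $[-1,1]$. Define
$$Tv=\bar v\,\mathbf 1+\langle\phi,v\rangle_N\,\psi.\tag{3}$$
Then $R(Tv)\le R(v)$ for every spectral regularizer $R$ and every $v$.

*Proof.* The entries $T_{ij}=(1+\psi_i\phi_j)/N$ are nonnegative. Since $\phi,\psi\perp\mathbf 1$, all row and column sums equal one. Also $LT=TL=\lambda\psi\phi^\top/N$, so $T$ commutes with every $g_j(L)$.

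Replacing $v$ by $Tv$ therefore multiplies the matrix of filter responses on the left by $T$. By Birkhoff's theorem, the doubly stochastic matrix $T$ is a convex combination of permutation matrices. The convexity and symmetry of $F$ give the claim. ∎

## 4 A Graph Where Signal and Noise Share a Frequency

Let
$$n=2^{h+1}-2\quad(h\ge4\text{ an integer}),\qquad\theta=\frac{\pi}{2n},\qquad\tau=n^{-1/2}.$$
Consecutive values of $n$ differ by a factor less than 3. Hence, for every $t\ge30$, one of them lies in $[t,3t]$.

### 4.1 A Tree Tuned to a Path

Take a complete binary tree with levels $j=1,\dots,h$, and call its nodes *branch nodes*. To each branch node at level $j$, attach a path with $z_j=2^j-1$ further nodes. Call the result $\mathcal T$. It has
$$\beta=\sum_{j=1}^h2^{j-1}2^j=\frac{n(n+4)}6$$
nodes. Join its top node to an external root. Every node of $\mathcal T$ then has degree 1, 2 or 4.

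**Lemma 2.** There is a function $f$ that vanishes at the external root, satisfies $1\le f\le3$ on $\mathcal T$, and whose average over the neighbors of each $i\in\mathcal T$ equals $\cos\theta\cdot f(i)$.

*Proof.* Note that $z_{j+1}=2z_j+1$ and $\theta z_h=\pi/4$. Give the branch nodes at level $j$ the value $b_j$, where
$$b_1=1,\qquad b_{j+1}=b_j\frac{\sin(\theta z_{j+1})}{\sin(2\theta z_j)}.$$
On an attached path, give the node at distance $r$ from its branch node the value
$$b_j\frac{\cos(\theta(z_j-r))}{\cos(\theta z_j)}.$$
The required identity holds along these paths and at their tips by the addition formula for the cosine.

Consider a branch node at level $j$, and put $\alpha=\theta z_j$. Its parent has value $b_j\sin(\alpha-\theta)/\sin\alpha$. This includes $j=1$, where the value is zero. Its neighbor on the attached path has value $b_j\cos(\alpha-\theta)/\cos\alpha$. These two values sum to
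$$2b_j\frac{\sin(2\alpha-\theta)}{\sin2\alpha}.$$
If $j=h$, then $2\alpha=\pi/2$, so the sum is $2b_h\cos\theta$, as required at a node of degree 2. If $j<h$, the two children contribute $2b_j\sin(2\alpha+\theta)/\sin2\alpha$. The total is then $4b_j\cos\theta$, as required at a node of degree 4.

On $(0,\pi/4]$, the function $\sin t$ increases and $\sin t/t$ decreases. Hence $1\le b_{j+1}/b_j\le z_{j+1}/(2z_j)$, and so $1\le b_j\le z_j/2^{j-1}<2$. The values on an attached path lie in $[b_j,\sqrt2\,b_j]$. ∎

### 4.2 The Regular Graph

Let $N\ge8n^2$ be a multiple of 4, and put
$$k=\Big\lfloor\frac N{8n^2}\Big\rfloor\ge\frac N{16n^2},\qquad m=\Big\lfloor\frac N{24n}\Big\rfloor\ge\frac N{48n}.$$

**Lemma 3.** There is a connected, simple, 4-regular graph $\mathcal G_{N,n}$ on $N$ nodes with an eigenvalue $0<\lambda\le5/n^2$ and corresponding eigenvectors $\phi_1,\dots,\phi_k,\psi_1,\dots,\psi_m$. Their entries lie in $[-1,1]$, their supports are disjoint and mutually nonadjacent, and the following hold.

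1. The support of $\phi_s$ has at least $n^2$ nodes, and $|\phi_s|\ge1/3$ on it. The vector $w_s=\operatorname{sgn}\phi_s$ has mean zero and $\mathrm{TV}(w_s)=16$.
2. $\|\psi_s\|_2^2=4n$, $\|\psi_s\|_1\le8n$ and $\mathrm{TV}(\psi_s)=16$.

*Proof.* Start with a cycle. At each of $k$ cycle nodes, attach two copies of $\mathcal T$, with the cycle node as their external root. At each of $m$ other cycle nodes, attach two paths with $n$ nodes each. Since
$$k(2\beta+1)+m(2n+1)\le kn^2+3mn\le N/4,$$
we can choose the length of the cycle so that this base graph has $N/4$ nodes. It has one cycle and therefore $N/4$ edges. Its degrees $d_i^0$ belong to $\{1,2,4\}$.

On the $s$th pair of trees, put $f/3$ on one tree and $-f/3$ on the other, with zero elsewhere. This defines $\phi_s$. On the $s$th pair of paths, put $\pm\sin(\theta r)$ at distance $r$ from the cycle, again with opposite signs and zero elsewhere. This defines $\psi_s$.

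Both functions are eigenvectors of neighbor averaging with eigenvalue $\cos\theta$. On the trees this is Lemma 2. On the paths it follows from the addition formula and $\sin(\theta(n-1))=\cos\theta$. At the attachment node the two contributions cancel.

To make the graph regular, replace each base node $i$ by the fibre $\{i\}\times\mathbb Z_{2d_i^0}$. For each base edge $ij$, join $(i,r)$ to $(j,r')$ when
$$r\equiv r'\pmod{d_i^0d_j^0/2}.$$
No two leaves are adjacent, so this modulus is an integer. It divides both fibre sizes. Each node over $i$ has $4/d_i^0$ neighbors over each base neighbor of $i$. The new graph is thus simple and 4-regular, it has $\sum_i2d_i^0=N$ nodes, and each base edge lifts to 8 edges.

The last edge of a path with $n$ nodes lifts to a complete bipartite graph. Every node can reach this subgraph by following a base path, so the graph is connected.

Extend $\phi_s$ and $\psi_s$ to be constant on fibres. Neighbor averages are preserved, so they are eigenvectors of $L$ with eigenvalue $\lambda=4(1-\cos\theta)\le5/n^2$.

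The support of $\phi_s$ has $8\beta-4\ge n^2$ nodes, and $w_s$ jumps by one across each of the 16 lifted root edges. The support of $\psi_s$ has $8n-4$ nodes, and
$$\|\psi_s\|_2^2=2\Big(4\sum_{r=1}^{n-1}\sin^2(\theta r)+2\Big)=4n.$$
Along each of its two base paths, $|\psi_s|$ rises monotonically from 0 to 1. Hence $\mathrm{TV}(\psi_s)=16$. ∎

From now on, $\phi=\sum_s\phi_s$ and $w=\sum_sw_s$. Then $w$ has values in $\{-1,0,1\}$, and
$$\bar w=0,\qquad\langle\phi,w\rangle_N\ge\frac1{48},\qquad\mathrm{TV}(w)\le\frac{2N}{n^2}.\tag{4}$$

### 4.3 The Noise

The variables $\zeta_s=\langle\psi_s,\xi\rangle/(2\sqrt n)$ are independent standard Gaussians. Put $\gamma=1/192$ and $c_*=\gamma^2/64$, and let $S_0=\{s:|\zeta_s|\ge1/2\}$. Let $\Omega$ be the event that
$$\|\xi\|_N\le2,\qquad|\bar\xi|\le c_*\tau,\qquad|\langle\xi,w\rangle_N|\le c_*\tau,\qquad|S_0|\ge m/2.$$
Since $\mathbb P(|\zeta_s|\ge1/2)>0.6$, Gaussian tail bounds and Hoeffding's inequality give
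$$\mathbb P(\Omega^c)\le e^{-N/2}+4e^{-c_*^2N/(2n)}+e^{-m/50}\le6e^{-c\sqrt N}.$$
The last step uses $N/n\ge\sqrt{8N}$. The event $\Omega$ does not depend on any regularizer.

For $S\subseteq S_0$, let $\psi_S=\sum_{s\in S}\operatorname{sgn}(\zeta_s)\psi_s$, and let $T_S$ be the map (3) formed from $\phi$ and $\psi_S$. It sends the signal to a vector aligned with the noise.

**Lemma 4.** Assume that $\Omega$ holds, $|S|\ge m/4$ and $0<a\le1$. If $\|e\|_N$ and $\|e'\|_N$ are at most $c_*\min(a,\tau)$, then
$$\langle\xi-e,\ T_S(aw+e')\rangle_N\ge15c_*a\tau.$$

*Proof.* We have $\langle\psi_S,\xi\rangle_N\ge|S|\sqrt n/N\ge\gamma\tau$. By (4) and Cauchy–Schwarz,
$$\langle\psi_S,\xi-e\rangle_N\ge\gamma\tau/2,\qquad\langle\phi,aw+e'\rangle_N\ge\gamma a/2.$$
The second term of (3) thus contributes at least $\gamma^2a\tau/4=16c_*a\tau$. The first contributes $(\bar\xi-\bar e)\,\overline{e'}$, whose absolute value is at most $2c_*^2a\tau\le c_*a\tau$. ∎

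## 5 Lower Bounds for Spectral Regularizers

On a 4-regular graph, $\|v\|_{2,G}^2=4\|v\|_2^2$. In the proofs we absorb this factor into $R$. The optimality condition for (1) then reads $x-\hat u\in\partial R(\hat u)$.

### 5.1 Homogeneous Regularizers

**Theorem 3.** Let $0<\varepsilon\le1$, and let $(N,\delta)$ be in range with $\delta\le c_0\varepsilon$. There are a connected 4-regular graph on $N$ nodes and a signal $u\in\mathcal B(\delta)$ with the following property. With probability at least $1-6e^{-c\sqrt N}$, simultaneously for all homogeneous spectral regularizers $R$,
$$\max\Big\{\|\hat u_R(x)-u\|_N^2,\ \|\hat u_{(1+\varepsilon)R}(x)-u\|_N^2\Big\}\ge c\,\varepsilon^{8/5}\delta^{2/5}.$$

*Proof.* Choose $n\in[t,3t]$ with $t=(2\varepsilon/\delta)^{2/5}\ge30$. Then $8n^2\le144/\delta\le N$. On $\mathcal G_{N,n}$, take $u=aw$ with $a=\varepsilon\tau$. By (4), $\mathrm{TV}(u)\le2\varepsilon Nn^{-5/2}\le\delta N$.

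Work on $\Omega$. Write the two estimators as $\hat u=u+e$ and $\hat u'=u+e'$, and suppose that $\|e\|_N,\|e'\|_N\le c_*a$. Put $p=\xi-e$ and $p'=\xi-e'$. Optimality and homogeneity give
$$\langle p,v\rangle\le R(v)\ \text{ for all }v,\qquad\langle p,\hat u\rangle=R(\hat u),\tag{5}$$
and likewise $\langle p',\hat u'\rangle=(1+\varepsilon)R(\hat u')$. Apply (5) with $v=\hat u'$ and subtract. Since $\|\hat u'\|_N\le2a$,
$$\varepsilon R(\hat u')\le\langle p'-p,\hat u'\rangle=\langle e-e',\hat u'\rangle\le4c_*a^2N.$$
Thus $R(\hat u')\le4c_*a\tau N$. On the other hand, Lemma 1, (5) and Lemma 4 give
$$R(\hat u')\ge R(T_{S_0}\hat u')\ge\langle p,T_{S_0}\hat u'\rangle\ge15c_*a\tau N.$$
This is a contradiction. So one of the squared errors exceeds $c_*^2\varepsilon^2/n\ge c\,\varepsilon^{8/5}\delta^{2/5}$. ∎

The theorem allows the filters to be designed after seeing $u$ and $\xi$. It asks only that the design tolerate a relative change of $\varepsilon$ in its overall weight. Such a change is equivalent to a change in the noise level, which gives the exact rate.

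**Corollary 1.** Under the assumptions of Theorem 3 on $N,\delta,\varepsilon$, and for fixed $\Delta\ge4$,
$$c\,\varepsilon^{8/5}\delta^{2/5}\le\max_{\mathcal G}\ \inf_R\ \sup_{u\in\mathcal B(\delta)}\ \sup_{\frac1{1+\varepsilon}\le\sigma\le1}\mathbb E\|\hat u_R(u+\sigma\xi)-u\|_N^2\le C_\Delta\,\delta^{2/5}.$$
The maximum is over connected graphs on $N$ nodes with degrees at most $\Delta$. The infimum is over non-random homogeneous spectral regularizers.

*Proof.* The upper bound is Theorem 2 with $l_0=1$. For the lower bound, homogeneity gives
$$\hat u_{(1+\varepsilon)R}(x)=(1+\varepsilon)\,\hat u_R\big(x/(1+\varepsilon)\big).$$
The second error in Theorem 3 is therefore at most four times the error of $\hat u_R$ for the signal $u/(1+\varepsilon)$ at noise level $1/(1+\varepsilon)$. Take expectations, using $\mathbb P(\Omega)\ge1/2$. ∎

### 5.2 Arbitrary Convex Regularizers

The next bound needs neither homogeneity nor any tolerance in the weight.

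**Theorem 4.** Let $(N,\delta)$ be in range. There are a connected 4-regular graph on $N$ nodes and a signal $u\in\mathcal B(\delta)$ with values in $\{-1,0,1\}$ such that, with probability at least $1-6e^{-c\sqrt N}$,
$$\inf_R\|\hat u_R(x)-u\|_N^2\ge c\,\delta^{1/2}.$$
The infimum is over all spectral regularizers.

*Proof.* Choose $n\in[t,3t]$ with $t=(2/\delta)^{1/2}$, so that $8n^2\le144/\delta\le N$. Take $u=w$, which belongs to $\mathcal B(\delta)$ by (4).

On $\Omega$, suppose that $\hat u=w+e$ with $\|e\|_N\le c_*\tau$, and put $p=\xi-e$. Then
$$\langle p,\hat u\rangle_N\le\langle\xi,w\rangle_N+\|\xi\|_N\|e\|_N+\|e\|_N\|w\|_N\le4c_*\tau.$$
Lemma 4 with $a=1$ now shows that, for every $S\subseteq S_0$ with $|S|\ge m/4$,
$$\langle p,T_S\hat u-\hat u\rangle_N\ge11c_*\tau>0.\tag{6}$$
But $p\in\partial R(\hat u)$, so Lemma 1 gives
$$\langle p,T_S\hat u-\hat u\rangle\le R(T_S\hat u)-R(\hat u)\le0.$$
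This contradiction shows that $\|e\|_N^2>c_*^2/n\ge c\,\delta^{1/2}$. ∎

**Remark 2.** For $\delta=C_0/N$, the signal jumps across a bounded number of edges. Every spectral regularizer then has error at least $cN^{-1/2}$. Spanning-tree wavelets attain $N^{-1}$, up to logarithms, on such signals [11], [3].

### 5.3 Three Ablations

#### 5.3.1 Adding the Structure Term

For one feature channel, minimizing the DoT objective of [1] over its structure variables leaves
$$R(v)+\Sigma(v)+\frac{\lambda_2}2\|v-x\|_{2,G}^2,\tag{7}$$
where $R$ is the framelet penalty and
$$\Sigma(v)=\min_{\operatorname{diag}Z=0,\ Z\mathbf 1=\mathbf 1}\ \sum_{i,j}|Z_{ij}|+\lambda_1\|v-Zv\|_{1,G}.$$
The function $\Sigma$ need not be convex, so Theorem 4 does not apply directly.

**Theorem 5.** Take the graph, signal and event of Theorem 4. For every spectral regularizer $R$ and all $\lambda_1\ge0$, $\lambda_2>0$, every local minimizer $\hat u$ of (7) satisfies $\|\hat u-u\|_N^2\ge c\,\delta^{1/2}$.

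The proof is in Appendix B.

#### 5.3.2 Removing the Tolerance for Haar Framelets

For the penalty (2), the exponent $2/5$ is sharp even with a perfectly chosen weight.

**Theorem 6.** Fix $l_0$. Let $(N,\delta)$ be in range, with $N$ sufficiently large in terms of $l_0$. There are a connected 4-regular graph on $N$ nodes and a signal $u\in\mathcal B(\delta)$ such that, with probability at least $0.9$,
$$\inf_{\nu_0\ge0}\|\hat u_{R_{\rm Haar}}(x)-u\|_N^2\ge c_{l_0}\delta^{2/5}.$$

The proof is in Appendix C.

#### 5.3.3 Approximating Total Variation

The construction also has a consequence without noise. In worst-case order, no spectral regularizer approximates total variation better than the square root of the Dirichlet energy does.

**Theorem 7.** For every multiple $N\ge7200$ of 4, there is a connected 4-regular graph on $N$ nodes on which every spectral regularizer with $\mathrm{TV}\le R\le K\cdot\mathrm{TV}$ has $K\ge\sqrt N/2500$. On every connected 4-regular graph, $R(v)=\sqrt{2N\,v^\top Lv}$ achieves $K=\sqrt{2N}$.

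*Proof.* Choose the largest $n$ with $8n^2\le N$, so that $n\ge\sqrt{N/72}$. Form $T$ from $\phi$ and $\sum_s\psi_s$. By (4) and Lemmas 1 and 3,
$$\frac N{144n}\le\frac{16m}{48}\le\mathrm{TV}(Tw)\le R(Tw)\le R(w)\le\frac{2KN}{n^2}.$$
Hence $K\ge n/288\ge\sqrt N/2500$. The second claim compares the $\ell_1$ and $\ell_2$ norms of the $2N$ edge differences. The penalty is spectral because $v^\top Lv=\|L^{1/2}v\|_2^2$. ∎

## 6 Conclusion

On bounded-degree graphs, the Haar framelet penalty of [1] improves the worst-case error exponent from $1/3$ to $2/5$. Other filters, levels or norms cannot improve it further, as long as the regularizer is convex, homogeneous and node-symmetric and tolerates a fixed uncertainty in the noise level. Even an oracle cannot take a convex spectral regularizer beyond $1/2$, whereas total variation denoising reaches $2/3$.

We have not determined the best exponent for general spectral regularizers with exact tuning. Our results place it between $2/5$ and $1/2$. The bounds are worst-case statements about minimizers, and their constants are not optimized. They do not cover nonconvex filter penalties, direct thresholding of frame coefficients, or weights that distinguish nodes of equal degree.

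## References

[1] B. Zhou, R. Li, X. Zheng, Y. G. Wang, and J. Gao, "Graph denoising with framelet regularizer," arXiv:2111.03264, 2021.

[2] B. Dong, "Sparse representation on graphs by tight wavelet frames and applications," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[3] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," arXiv:1608.03384, 2016.

[4] D. K. Hammond, P. Vandergheynst, and R. Gribonval, "Wavelets on graphs via spectral graph theory," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[5] F. Göbel, G. Blanchard, and U. von Luxburg, "Construction of tight frames on graphs and application to denoising," in *Handbook of Big Data Analytics*, 2018.

[6] B. de Loynes, F. Navarro, and B. Olivier, "Data-driven thresholding in denoising with spectral graph wavelet transform," arXiv:1906.01882, 2019.

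[7] Y.-X. Wang, J. Sharpnack, A. Smola, and R. J. Tibshirani, "Trend filtering on graphs," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] J.-F. Cai, B. Dong, S. Osher, and Z. Shen, "Image restoration: Total variation, wavelet frames, and beyond," *J. Amer. Math. Soc.*, vol. 25, 2012.

[9] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[10] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *NIPS*, 2016.

[11] J. Sharpnack, A. Krishnamurthy, and A. Singh, "Detecting activations over graphs using spanning tree wavelet bases," in *AISTATS*, 2013.

[12] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[13] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

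[14] M. V. Ramana, E. R. Scheinerman, and D. Ullman, "Fractional isomorphism of graphs," *Discrete Math.*, vol. 132, 1994.

[15] M. Grohe, K. Kersting, M. Mladenov, and E. Selman, "Dimension reduction via colour refinement," in *ESA*, 2014.

[16] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018.

## Appendix A: Proofs of Theorems 1 and 2

**Step 1: A local spectral bound.** Let $\Pi_\mu$ project onto the eigenspaces of $L$ with eigenvalues in $(0,\mu]$. We claim that
$$(\Pi_\mu)_{ii}\le2\sqrt\mu.\tag{8}$$
Let $v$ be the $i$th column of $\Pi_\mu$, and put $q=v_i=\|v\|_2^2$. We may assume $q>0$. Since $v\perp\mathbf 1$, some simple path leads from $i$ to a node where $v\le0$. Telescope the squared positive part of $v$ along this path and apply Cauchy–Schwarz. This gives
$$q^2\le2\|v\|_2\sqrt{v^\top Lv}\le2\sqrt\mu\,q,$$
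which proves (8). In particular, at most $2N\sqrt\mu$ eigenvalues lie in $(0,\mu]$.

**Step 2: Proof of Theorem 1.** Consider the filter $(I+tL)^{-1}$. Since $(y/(1+y))^2\le y/4$ for $y\ge0$, its normalized squared bias is at most
$$\frac{t\,u^\top Lu}{4N}\le\frac{t\delta}2.$$
By Step 1 and integration by parts, its normalized variance is at most
$$\frac1N+\int_0^\infty\frac{4t\sqrt\mu}{(1+t\mu)^3}\,d\mu=\frac1N+\frac\pi{2\sqrt t}.$$
Taking $t=\delta^{-2/3}$ proves the first claim.

For the second claim, choose $n\in[t,3t]$ with $t=(16/\delta)^{1/3}$. Then $8n^2\le n^3\le432/\delta\le N$. On $\mathcal G_{N,n}$, put $k'=\lfloor N/n^3\rfloor\le k$ and $u=\sum_{s\le k'}w_s$. This signal belongs to $\mathcal B(\delta)$.

By Lemma 3, its projection onto the eigenspace of $\lambda$ has squared norm at least
$$\sum_{s\le k'}\frac{\langle\phi_s,w_s\rangle^2}{\|\phi_s\|_2^2}\ge\frac{k'n^2}9\ge\frac N{18n}.$$
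That eigenspace has dimension at least $m\ge N/(48n)$. Hence
$$\mathbb E\|g(L)x-u\|_N^2\ge\frac{(1-g(\lambda))^2+g(\lambda)^2}{48n}\ge\frac1{96n}\ge c\,\delta^{1/3}.\qquad∎$$

**Step 3: The Haar penalty is comparable to $\|Lv\|_1$.** Let $d\le\Delta$ be the maximum degree. Comparison with a star subgraph gives $\lambda_{\max}\ge d+1$. Therefore
$$\|\rho L\|_{1\to1}=2^{-H}d\le\frac{\pi\Delta}{\Delta+1}<\pi.$$
The power series of $\omega_l(t)/t$ and $t/\sin t$ converge absolutely for $|t|<\pi$. It follows that
$$\|W_lv\|_1\le C\rho\|Lv\|_1,\qquad\rho\|Lv\|_1\le C\|W_1v\|_1,$$
with $C$ depending only on $\Delta$ and $l_0$. The degree weights lie in $[1,\Delta]$. So there is a number $\nu$, proportional to $\nu_0$, such that
$$\nu\|Lv\|_1\le R_{\rm Haar}(v)\le\kappa\nu\|Lv\|_1,\qquad\kappa=\kappa(\Delta,l_0).\tag{9}$$

**Step 4: Decomposing the noise.** Let $\eta$ be a centered Gaussian vector with covariance at most $b^2I$, and let $t>0$. We construct a decomposition
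$$\eta=Lz+r,\qquad\|z\|_\infty\le18b\,t^{3/4},\qquad\mathbb E\|r\|_N^2\le Cb^2(t^{-1/2}+1/N).\tag{10}$$

Put $\mu_j=4^j/t$. Let $P_0$ be the spectral projection for $[0,\mu_0]$, and for $j\ge1$ let $P_j$ be the projection for $(\mu_{j-1},\mu_j]$. Only finitely many of these are nonzero. For $j\ge1$, define
$$\eta_j=(I+\mu_jL^+)P_j\eta,$$
where $L^+$ is the pseudoinverse. Then $P_j\eta=L(L+\mu_jI)^{-1}\eta_j$.

The operator $I+\mu_jL^+$ has norm at most 5 on this band. By (8), each coordinate of $\eta_j$ has variance at most $\sigma_j^2=50b^22^jt^{-1/2}$. Let $\eta_j'$ be $\eta_j$ clipped coordinatewise to $[-2^j\sigma_j,2^j\sigma_j]$, and put
$$z=\sum_{j\ge1}(L+\mu_jI)^{-1}\eta_j',\qquad r=P_0\eta+\sum_{j\ge1}L(L+\mu_jI)^{-1}(\eta_j-\eta_j').$$

Evaluating $(L+\mu I)y$ at a node where $|y|$ is largest shows that $\|(L+\mu I)^{-1}\|_{\infty\to\infty}\le1/\mu$. Thus
$$\|z\|_\infty\le\sum_{j\ge1}\frac{2^j\sigma_j}{\mu_j}=\sqrt{50}\,b\,t^{3/4}\sum_{j\ge1}2^{-j/2}\le18b\,t^{3/4}.$$

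Clipping a number $y$ at level $B$ changes it by at most $y^2/B$. The Gaussian fourth moment therefore gives
$$\mathbb E\|\eta_j-\eta_j'\|_N^2\le3\sigma_j^24^{-j}=150b^22^{-j}t^{-1/2}.$$
Each $L(L+\mu_jI)^{-1}$ is an $\ell_2$ contraction, and Step 1 gives $\mathbb E\|P_0\eta\|_N^2\le b^2(2t^{-1/2}+1/N)$. Minkowski's inequality completes the proof of (10).

**Step 5: Proof of Theorem 2.** Apply (10) to $\eta=\sigma D\xi$ with $b=\Delta$. Choose $\nu_0$ so that $\nu=18\Delta t^{3/4}$ in (9). Write $R=R_{\rm Haar}$ and $e=\hat u-u$. Optimality in (1) gives
$$\|e\|_2^2\le\|e\|_{2,G}^2\le\langle\eta,e\rangle+R(u)-R(\hat u).$$
By (9), (10) and the triangle inequality for $R$,
$$\langle\eta,e\rangle\le\nu\|Le\|_1+\|r\|_2\|e\|_2\le R(u)+R(\hat u)+\|r\|_2\|e\|_2.$$
Hence $\|e\|_2^2\le4R(u)+\|r\|_2^2$. Since $\|Lu\|_1\le2\,\mathrm{TV}(u)$, we obtain
$$\mathbb E\|e\|_N^2\le C\big(t^{3/4}\delta+t^{-1/2}+1/N\big).$$
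Take $t=\delta^{-4/5}$. ∎

## Appendix B: Proof of Theorem 5

**Step 1: A formula for $\Sigma$.** Consider the smallest interval containing $\{v_j:j\ne i\}$. Let $r_i$ be its length, and let $y_i$ be the distance from $v_i$ to it. Assume that every $r_i$ is positive.

If row $i$ of $Z$ has total negative mass $q$, its $\ell_1$ norm is $1+2q$, and $(Zv)_i$ lies within $qr_i$ of this interval. Every such value can be attained with negative mass at most $q$ by using the two endpoints. The least cost of the row is therefore the minimum of $1+2q+\lambda_1d_i(y_i-qr_i)_+$ over $q\ge0$. This gives
$$\Sigma(v)=N+\sum_i\min\{\lambda_1d_iy_i,\ 2y_i/r_i\}.\tag{11}$$

**Step 2: Choosing the direction.** Work on $\Omega$, and suppose that a local minimizer $\hat u=w+e$ has $\|e\|_N\le c_*\tau$. At most $4\|e\|_2^2\le4c_*^2N/n$ nodes have $|e_i|\ge1/2$. This number is smaller than both $m/4$ and $N/64$.

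Let $S$ consist of those $s\in S_0$ for which $|\hat u|<1/2$ throughout the support of $\psi_s$. Since $w$ vanishes on these supports, $|S|\ge m/4$.

The signal $w$ takes each of the values $\pm1$ on at least $N/32$ nodes. So at least two entries of $\hat u$ exceed $1/2$, and at least two are below $-1/2$. All such entries lie outside the support of $\psi_S$.

**Step 3: Descent.** Put $v_t=(1-t)\hat u+tT_S\hat u$. Outside the support of $\psi_S$, all entries undergo the same increasing affine map, with slope $1-t$. For small $t>0$, the entries on this support remain strictly between the second smallest and second largest entries outside it.

Thus $y_i$ remains zero on the support of $\psi_S$. Elsewhere, both $y_i$ and $r_i$ are multiplied by $1-t$. By (11), $\Sigma(v_t)\le\Sigma(\hat u)$.

Convexity and Lemma 1 give $R(v_t)\le R(\hat u)$. Inequality (6) used only $\Omega$ and the bound on $e$, so it applies here. It shows that the fidelity term has negative derivative at $t=0$. This contradicts local minimality, and hence $\|e\|_N^2>c_*^2/n\ge c\,\delta^{1/2}$. ∎

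## Appendix C: Proof of Theorem 6

Take the graph and the signal $u=\tau w$ from the proof of Theorem 3 with $\varepsilon=1$. After absorbing the factor 4 from the fidelity term, the penalty $R$ satisfies (9) for some $\nu\ge0$. Write $\hat u=u+e$ and $p=\xi-e$. Then (5) holds.

Apply (10) to $\xi$ with $b=1$ and $t=Mn^2$, and put $\nu_*=36M^{3/4}n^{3/2}$. Then $\|z\|_\infty\le\nu_*/2$ and
$$\mathbb E\|r\|_N^2\le C\tau^2(M^{-1/2}+N^{-1/2}).$$
For a sufficiently large absolute constant $M$ and large $N$, Markov's inequality gives $\|r\|_N\le c_*\tau$ with probability at least $0.99$.

**Step 1: Large weights.** Let $\nu\ge\nu_*$, and assume this event and $\Omega$. If $\|e\|_N\le c_*\tau$, then $\|\hat u\|_N\le2\tau$, and
$$R(\hat u)=\langle Lz+r-e,\hat u\rangle\le\tfrac12R(\hat u)+4c_*\tau^2N.$$
So $R(\hat u)\le8c_*\tau^2N$. However, Lemma 1, (5) and Lemma 4 give
$$R(\hat u)\ge\langle p,T_{S_0}\hat u\rangle\ge15c_*\tau^2N.$$
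Therefore $\|e\|_N^2>c_*^2/n$.

**Step 2: Small weights.** Let $\nu<\nu_*$. By (5), (9) and Lemma 3,
$$\frac{|\langle p,\psi_s\rangle|}{2\sqrt n}\le\frac{\kappa\nu_*\lambda\|\psi_s\|_1}{2\sqrt n}\le K:=720\kappa M^{3/4}.$$
The vectors $\psi_s/(2\sqrt n)$ are orthonormal and $e=\xi-p$. Hence
$$\|e\|_2^2\ge\#\{s:|\zeta_s|\ge K+1\}.$$
The constant $K$ depends only on $l_0$, and $m\ge c\sqrt N$. For large $N$, this count is at least $c_{l_0}m$ with probability at least $0.99$. Then $\|e\|_N^2\ge c_{l_0}/(48n)$.

None of the three events depends on $\nu_0$, and for large $N$ they hold together with probability at least $0.9$. Since $n\le3(2/\delta)^{2/5}$, the theorem follows. ∎
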